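# More Active Cyber Defenders Can Enlarge an Outbreak: A Characterization of A-SIR Dynamics on Community Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much of the well-mixed Active Susceptible-Infected-Recovered (A-SIR) model of Paarporn and Xu carries over to networks. We study the exact stochastic process with randomly placed defenders. Our networks have $n$ nodes, $o(n)$ well-mixed communities, and $o(n)$ initially infected nodes. Let $\theta=\beta_ax_a/\beta$ be the ratio of average cleaning rate to infection rate. We show that $\theta>1$ prevents large outbreaks, and that a balance law ties the current infection level to the cumulative one. Among continuous limits there is no other restriction. For $0<\theta<1$, one sequence of unweighted graphs realizes any prescribed continuous family of cumulative infection curves, simultaneously for all parameter values. In particular, more defenders, stronger defenders, or faster recovery can turn a negligible outbreak into an almost total one. We also characterize the attainable pairs of continuous final size and peak functions, and extend the construction to a single initially infected node.

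## I. Introduction

An active cyber defender is an uninfected computer that removes malware from its neighbors. An operator deploying such defenders must decide how many to install and how effective to make them. It is therefore useful to know which design rules remain valid when the network is unknown.

Paarporn and Xu [1] derive such rules for a well-mixed population. Their explicit formula for the peak of the A-SIR model depends on the fraction $x_a$ of defenders and their cleaning rate $\beta_a$ only through the product $\beta_ax_a$. It never increases with this product or with the recovery rate. For the A-SIS model, they show that the best investment in defense is unique under concavity assumptions. The present paper asks how far conclusions of this kind extend to A-SIR dynamics on networks.

Earlier studies of active defense concern nodes that can be reinfected [2]–[4]. They include bifurcation and chaos in mean-field equations with general attack and defense functions [4]. In our setting each node is infected at most once, all interactions are pairwise, and all edges have the same rates. Only the graph and the initially infected nodes are designed.

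In the epidemics literature, the final size of the classical SIR process is monotone in its rates, by its percolation representation [5]. Gutfraind [6] showed that social distancing can destroy monotonicity. The closest constructions we know concern competing growth. Deijfen and Häggström [7] obtain prescribed finite sets and intervals as coexistence regions of the two-type Richardson model. Candellero and Stauffer [8] give a graph on which a growth process dies out at one density of hostile sites and can survive at a higher one.

Those two constructions concern one event and one parameter. We prescribe an entire trajectory as a function of three parameters and prove a matching converse. As in [7], we use long paths to control arrival times. Computing with the order of arrivals is the idea behind race logic [9].

**Contributions:** We characterize the continuous limits of the A-SIR process on community networks with a vanishing fraction of initial infections (Theorem 3.1). The main tool is a tree whose root is infected with approximately any prescribed continuous probability as a function of the parameters (Theorem 3.2). It rests on the fact that a node infected early is cleaned by neighbors that are still healthy, and then blocks later infections. We deduce which continuous final size and peak functions are attainable, and show that optimal investments can form an arbitrary compact set (Section IV). Section V treats a single initial infection. The graphs are very large and specially built, so the results concern worst-case guarantees.

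## II. The networked A-SIR contagion model

### A. The well-mixed A-SIR model

Let $\beta$ be the infection rate, $\alpha$ the recovery rate, and $\theta\triangleq\beta_ax_a/\beta$. If a fraction $x_a$ of the susceptible nodes is active, the A-SIR equations of [1] reduce to

$$\frac{ds}{dt}=-\beta si,\qquad \frac{di}{dt}=(1-\theta)\beta si-\alpha i. \tag{1}$$

**Theorem 2.1** ([1, Theorem 5.1]). *Let $s_0+i_0=1$ and $i_0>0$. If $(1-\theta)\beta s_0>\alpha$, the peak of $i(t)$ is*

$$i_{\rm pk}=1-\theta s_0-\frac{\alpha}{\beta}+\frac{\alpha}{\beta}\log\frac{\alpha}{(1-\theta)\beta s_0}.$$

*Otherwise $i_{\rm pk}=i_0$.*

### B. A-SIR dynamics on a network

A *network* is a finite simple undirected graph with a distinguished set of *seeds*. Seeds start infected and all other nodes start susceptible. Each node is independently *active* with probability $x_a$ and *reactive* otherwise. We call this its *type*. There are three transitions:

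- An infected node infects each susceptible neighbor at rate $\beta$.
- A susceptible active node cleans each infected neighbor at rate $\beta_a$.
- An infected node recovers by itself at rate $\alpha$.

Cleaned nodes count as recovered, and recovery is permanent. On the complete graph with $n$ nodes and edge rates $\beta/n$ and $\beta_a/n$, the large-population limit is (1) [10]. We keep the edge rates fixed and choose the time unit so that $\beta=1$. The parameters are then

$$p=(\alpha,\beta_a,x_a)\in\mathcal P\triangleq(0,\infty)^2\times(0,1],\qquad \theta=\beta_ax_a .$$

Let $i(t)$ be the fraction of nodes infected at time $t$, with $i_0=i(0)$ and $i_{\rm pk}=\sup_t i(t)$. Let $z(t)$ be the fraction that become infected during $(0,t]$. The *final size* is $z(\infty)$.

We construct the process from independent exponential clocks. Node $u$ has a clock $A_u$ of rate $\alpha$. For each neighbor $v$, it also has clocks $X_{uv}$ and $Y_{uv}$ of rates $1$ and $\beta_a$. These start when $u$ is infected. At age $X_{uv}$, node $u$ infects $v$ if $u$ is still infected and $v$ is susceptible. At age $Y_{uv}$, it is cleaned if $v$ is active and susceptible. It recovers at age $A_u$ at the latest.

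Transmission from $u$ to $v$ requires $X_{uv}<A_u$. Without defenders, every node reachable from a seed through such pairs is infected. Hence deploying defenders never gives a larger final size than deploying none, which is why $\mathcal P$ excludes $\theta=0$.

## III. Characterization of outbreak profiles

**Definition 1.** A *community* is a set of non-seed nodes, any two of which have the same neighbors apart from each other. Let $q$ be the least number of communities that partition the non-seed nodes. A sequence of connected networks is *admissible* if $i_0\to0$ and $q/n\to0$.

Thus $q$ is essentially the neighborhood diversity of [11], and a complete graph has $q=1$.

**Definition 2.** A *profile* is a continuous function $\zeta:\mathcal P\times[0,\infty]\to[0,1]$ that is nondecreasing in $t$ and has $\zeta(p,0)=0$. A sequence of networks *realizes* $\zeta$ if $\sup_t|z(t)-\zeta(p,t)|\to0$ in probability for every $p\in\mathcal P$.

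The networks may not depend on $p$. Our main result is the following.

**Theorem 3.1.** *Let $\zeta$ be a profile.*

1. *If an admissible sequence realizes $\zeta$, then $\zeta(p,\cdot)=0$ whenever $\theta\ge1$. Moreover, for every $p$,*
$$\sup_t\Big|\,i(t)-(1-\theta)\int_0^te^{-\alpha(t-s)}\zeta(p,ds)\Big|\to0\quad\text{in probability.} \tag{2}$$
2. *If $\zeta(p,\cdot)=0$ whenever $\theta\ge1$, then some admissible sequence realizes $\zeta$. For this sequence, both convergences are uniform on compact subsets of $\mathcal P$.*

### A. A balance law

**Lemma 3.1.** *List the nodes of a community $C$ in order of infection, and append the never-infected nodes in uniformly random order. Let $a_j$ indicate that the $j$th node is active. Then*

$$\mathbb E\max_k\Big|\sum_{j\le k}(a_j-x_a)\Big|\le2\sqrt{x_a(1-x_a)|C|}.$$

*Proof.* The susceptible members of $C$ have the same infected neighbors, so they are infected at the same rate whatever their types. Given all types, each entry of the list is therefore uniform among the nodes not yet listed. Hence the list is independent of the types, and the $a_j$ are independent Bernoulli$(x_a)$ variables. Doob's $L^2$ inequality gives the bound. ∎

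**Lemma 3.2.** *On every network,*

$$i(t)=i_0+(1-\theta)z(t)-\alpha\int_0^ti(s)\,ds+\xi(t), \tag{3}$$

*where*

$$\mathbb E\sup_t|\xi(t)|\le2\sqrt{(1+\beta_a^2)/n}+2\beta_a\sqrt{x_a(1-x_a)q/n}. \tag{4}$$

*Proof.* Put $I=ni$ and $Z=nz$. Let $Z_a$ count infections of active nodes after time $0$, and let $R$ count recovered nodes. Suppose $b$ edges currently join infected nodes to susceptible active nodes. Then $Z_a$ jumps at rate $b$ and $R$ jumps at rate $\alpha I+\beta_ab$. Thus

$$\mathcal M=R-\beta_aZ_a-\alpha\int_0^tI\,ds$$

is a martingale, with quadratic variation $R+\beta_a^2Z_a\le(1+\beta_a^2)n$.

Since $I=ni_0+Z-R$, equation (3) holds with $n\xi=-\mathcal M-\beta_a(Z_a-x_aZ)$. Doob's inequality bounds the first term. For the second, sum Lemma 3.1 over the communities and use $\sum_C\sqrt{|C|}\le\sqrt{qn}$. ∎

When $x_a=1$, the bound (4) does not involve $q$.

Along an admissible sequence, $\sup|\xi|\to0$ in probability, uniformly on compact parameter sets. If $\theta>1$, then (3) gives $(\theta-1)z(\infty)\le i_0+\sup|\xi|$, so $\zeta(p,\cdot)=0$. Continuity extends this to $\theta=1$.

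Solving (3) gives $i=\mathcal L[i_0+(1-\theta)z+\xi]$, where

$$\mathcal Ly(t)=y(t)-\alpha\int_0^te^{-\alpha(t-s)}y(s)\,ds.$$

This operator has norm at most $2$ in the supremum norm. Integration by parts identifies $\mathcal L\zeta$ with the integral in (2). Part 1 of Theorem 3.1 follows.

### B. Timers and gates

Fix a compact set $K\subset\mathcal P$ and let $\Lambda=\max_K(1+\alpha+\beta_a)$. All estimates in the construction are uniform on $K$.

A *gadget* is a network that is a rooted tree whose root is not a seed. Its *firing time* $\tau\in(0,\infty]$ is the infection time of the root when the gadget is run alone. This time does not depend on the root's own clocks.

We *attach* a gadget to a node by identifying its root with that node. As long as the node is susceptible, the gadget evolves exactly as it does alone. In particular, if gadgets are *glued* at a common root, the new firing time is the minimum of theirs. Their firing times are independent given the root's type.

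**Lemma 3.3.** *For all $T,\varepsilon>0$ there is a gadget, called a $(T,\varepsilon)$-timer, with $\mathbb P(|\tau-T|\le\varepsilon)\ge1-\varepsilon$ for all $p\in K$ and both types of the root.*

*Proof.* We may assume $\varepsilon<T$. Take a path of $L$ edges from a seed to the root, and condition on all types. The foremost infected node transmits at rate $1$ and is removed at rate at most $\Lambda-1$. Integrating over the $L$ transmission delays gives

$$e^{-\Lambda t}\,t^L/L!\le\mathbb P(\tau\le t)\le t^L/L!.$$

Glue $\lceil L!/T^L\rceil$ such paths. For large $L$, the result satisfies

$$\mathbb P(\tau<T-\varepsilon)\le2(1-\varepsilon/T)^L,\qquad \mathbb P(\tau>T+\varepsilon)\le\exp\!\big(-e^{-\Lambda(T+\varepsilon)}(1+\varepsilon/T)^L\big).$$

Both bounds vanish as $L\to\infty$. ∎

**Definition 3.** For $T>0$, let $\mathcal F_T$ be the set of continuous $f:K\to[0,\infty)$ with the following property. For every $\varepsilon>0$, some gadget satisfies

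$$|\mathbb P(\tau=\infty)-e^{-f(p)}|\le\varepsilon,\qquad \mathbb P(\varepsilon<|\tau-T|<\infty)\le\varepsilon$$

for all $p\in K$ and both types of the root.

The set $\mathcal F_T$ contains $0$ and is closed under uniform limits. By gluing, it is closed under sums. The next lemma supplies a negation.

**Lemma 3.4.** *Let $H$ be a gadget with firing time $\tau_H$, and let $T,c>0$. Put $S_H(p)=\mathbb P(\tau_H>T)$, where the root of $H$ has random type. Then $cS_H/\theta\in\mathcal F_T$.*

*Proof.* The function $S_H$ is continuous because the process is a finite Markov chain. Fix a small $\eta>0$. We build a *gate* whose root $o$ has a single neighbor $v$. At $v$ we place:

- the gadget $H$;
- a $(T+2\eta,\eta)$-timer, called the *probe*;
- $M$ non-seed leaves;
- $D$ non-seed neighbors, called *guards*, each carrying its own $(T,\delta)$-timer, where $\delta=D^{-2}$.

Let $d$ be the number of neighbors of $v$ in $H$ and the probe, and put $w=D^{-1/2}$. We choose $M$ first and then $D$.

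**Step 1: the leaves.** A given neighbor $u$ of $v$ is active and has $Y_{vu}<\min\{X_{vu},s\}$ with probability

$$\kappa(s)=\frac{\theta}{1+\beta_a}\big(1-e^{-(1+\beta_a)s}\big).$$

Let $U$ be the event that none of the $M$ leaves has this property for $s=X_{vo}$. The gate can fire only on $U$, since such a leaf would clean $v$ before it infects $o$.

Let $U'\subset U$ require in addition that $X_{vo}$ is smaller than $\eta$, $A_v$, $Y_{vo}$, and the $d$ clocks $Y_{vu}$ pointing into $H$ and the probe. Then

$$\mathbb P(U)=\int_0^\infty e^{-s}(1-\kappa(s))^Mds,\qquad \mathbb P(U')=\int_0^\eta e^{-(1+\alpha+(d+1)\beta_a)s}(1-\kappa(s))^Mds.$$

We have $\kappa(s)=\theta s+O(s^2)$ and $\kappa(s)\ge c_0\min\{s,1\}$ for some $c_0>0$. The substitution $s=y/M$ shows that $M\mathbb P(U)$ and $M\mathbb P(U')$ both tend to $1/\theta$. Fix $M\ge1/\eta$ so that both are within $\eta$ of this limit.

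**Step 2: the guards.** Let $\mathcal G$ be the event that all of the following hold:

- (a) The probe fires in $[T+\eta,T+3\eta]$.
- (b) Every guard's timer fires in $[T-\delta,T+\delta]$.
- (c) $\tau_H\notin[T-2w,T+\delta]$.
- (d) $X_{uv}>2\delta$ for every guard $u$.
- (e) Some active guard $u$ has $Y_{vu}<\min\{X_{vu},w\}$.

The hazard rate of $\tau_H$ is at most $d$. Therefore

$$\mathbb P(\mathcal G^c)\le\eta+1/D+3dw+2/D+(1-\kappa(w))^D.$$

Fix $D$ so large that this is at most $2\eta$, that $\delta<\eta$, and that $w\le\eta/M$. The pair $(\mathcal G,\tau_H)$ is independent of $(U,U')$, because they involve disjoint sets of clocks and types. Neither pair involves the type of $o$.

**Step 3: early and late arrivals.** On $\mathcal G\cap\{\tau_H\le T\}$, node $v$ is infected at time $\tau_H<T-2w$. No guard's timer fires during the next $w$ time units. By (e), $v$ has recovered by age $w$, so the gate can fire only if $X_{vo}<w$.

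On $\mathcal G\cap\{\tau_H>T\}$, conditions (a)–(d) show that $v$ is infected during $(T+\delta,T+3\eta]$. No guard is susceptible by then. If $U'$ also holds, nothing removes $v$ before it infects $o$.

Put $F=\mathcal G\cap\{\tau_H>T\}\cap U'$. We have shown that $T\le\tau\le T+4\eta$ on $F$, and that

$$\{\tau<\infty\}\setminus F\subset(U\setminus U')\cup(U\cap\mathcal G^c)\cup\{X_{vo}<w\}.$$

By independence,

$$M\,\mathbb P(F)=S_H/\theta+O(\eta),\qquad M\,\mathbb P(\{\tau<\infty\}\setminus F)=O(\eta).$$

Now glue $\lfloor cM\rfloor$ copies of the gate. The result never fires with probability $e^{-cS_H/\theta}+O(\eta)$. It fires outside $[T,T+4\eta]$ with probability $O(\eta)$. The implied constants depend only on $K$ and $c$, and $\eta$ is arbitrary. ∎

Suppose $f_j\in\mathcal F_{T_j}$ for finitely many $j$, with all $T_j<T$. Gluing gadgets for these functions makes $S_H$ uniformly close to $\exp(-\sum_jf_j)$. Consequently,

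$$\frac c\theta\exp\Big(-\sum_jf_j\Big)\in\mathcal F_T\qquad\text{for every }c>0. \tag{5}$$

### C. Arbitrary responses on trees

**Theorem 3.2.** *For every compact $K\subset\mathcal P$ and every $T>0$, the set $\mathcal F_T$ contains all continuous functions $f:K\to[0,\infty)$.*

*Proof.* **Step 1: separating parameters.** Apply Lemma 3.4 at time $T/4$ to a root with $k$ seed leaves, for $k=0,1,2,3$. With $\sigma(\lambda)=1-\int_0^{T/4}e^{-\lambda s}ds$, this gives

$$f_k\triangleq\frac{x_a\sigma(1+\alpha+\beta_a)^k+(1-x_a)\sigma(1+\alpha)^k}{\theta}\in\mathcal F_{T/4}.$$

We claim that these four values determine $p$. First, $f_0$ determines $\theta$. The numbers $\theta f_k$ are the moments of order $0$ to $3$ of a measure with at most two atoms. The difference of two such measures has at most four atoms, so by the Vandermonde determinant these moments determine the measure. Since $\sigma$ is strictly increasing, the rightmost atom has mass $x_a$ and its position determines $\alpha+\beta_a$. Finally, $\beta_a=\theta/x_a$.

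**Step 2: switches.** Let $K_0,K_1\subset K$ be disjoint compact sets. We claim that $\mathcal F_{3T/4}$ contains functions that are arbitrarily large on $K_1$ and, at the same time, arbitrarily small on $K_0$.

Fix $p_1\in K_1$. By Step 1 and compactness, there is $\delta>0$ with $\max_k|f_k(p)-f_k(p_1)|\ge8\delta$ on $K_0$. Put $b=\sum_kf_k(p_1)$ and, for a positive integer $m$,

$$F=\sum_{k=0}^3\Big(f_k+\theta^{-1}e^{m(f_k(p_1)-\delta-f_k)}\Big).$$

By (5), the exponential terms lie in $\mathcal F_{T/2}$. As $m\to\infty$, we have $F(p_1)\to b$.

Now let $p\in K_0$. If $f_k(p)\le f_k(p_1)-2\delta$ for some $k$, then $F(p)\ge e^{m\delta}/\theta$. Otherwise one of the differences $f_k(p)-f_k(p_1)$ is at least $8\delta$ and the other three exceed $-2\delta$, so $F(p)\ge b+2\delta$. Thus we may fix $m$ with $F(p_1)<b+\delta$ and $F\ge b+2\delta$ on $K_0$.

By (5), $\theta^{-1}e^{l(b+\delta-F)}\in\mathcal F_{3T/4}$ for every positive integer $l$. As $l\to\infty$, this function tends uniformly to $0$ on $K_0$ and to $\infty$ on a neighborhood of $p_1$. Cover $K_1$ by finitely many such neighborhoods and add the functions.

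**Step 3: approximation.** Fix $f$ and $\delta>0$. For $1\le j\le\lceil\max_K(\theta f)/\delta\rceil$, choose $\chi_j\in\mathcal F_{3T/4}$ that is large on $\{\theta f\le(j-1)\delta\}$ and small on $\{\theta f\ge j\delta\}$. By (5),

$$\tilde f=\sum_j\frac\delta\theta e^{-\chi_j}\in\mathcal F_T.$$

At each $p$, at most one index $j$ is covered by neither condition. Hence the $\chi_j$ can be chosen so that $|\theta\tilde f-\theta f|\le2\delta$ on $K$. Letting $\delta\to0$ completes the proof. ∎

### D. From trees to large outbreaks

We use large cliques to amplify the firing of gadgets.

**Lemma 3.5.** *Let $K'\subset K\cap\{\theta<1\}$ be compact. There is $c>0$ such that for every $\varepsilon>0$ there is an integer $k$ with the following property. Take a clique on $N$ nodes with at most one seed, and attach fixed gadgets to at most $k$ of its non-seed nodes, called ports. For all large $N$ and all $p\in K'$, the following holds with probability at least $1-\varepsilon$.*

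*If a $k$th infection occurs in the clique, then its last susceptible node is infected within a further time $\varepsilon$, and at that moment at least $cN$ of its nodes are infected.*

*Proof.* Let $S$, $S_a$ and $I$ count the susceptible, susceptible active and infected clique nodes. Let $d$ bound the number of outside neighbors of a port. Fix $\rho\in(\max_{K'}\theta,1)$ and $0<\eta\le\min\{\varepsilon,1\}/2$.

The count $I$ rises at rate at least $IS$ and falls at rate at most $I(\alpha+\beta_a(S_a+d))$. Let $\nu$ be the first time that

$$S\le\eta N\quad\text{or}\quad\alpha+\beta_a(S_a+d)>\rho S.$$

The non-seed clique nodes other than the ports form a community. By Lemma 3.1, $\sup_t|S_a-x_aS|/N\to0$ in probability. So with probability $1-o(1)$, $\nu<\infty$ implies $S(\nu)\le\eta N$.

Let $J$ count the jumps of $I$, and put

$$\lambda=\frac{2\sqrt\rho}{1+\rho}<1,\qquad W=\rho^{I/2}\lambda^{-J}.$$

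An upward jump multiplies $W$ by $(1+\rho)/2$, and a downward jump multiplies it by $(1+\rho)/(2\rho)$. Before $\nu$, the downward rate is at most $\rho$ times the upward rate. Hence $W$ stopped at $\nu$ is a supermartingale with $W(0)\le1$.

Choose $c>0$ with $\rho^c\lambda^{-1/3}>1$. The maximal inequality has two consequences:

- With probability at least $1-\lambda^k\rho^{-\sqrt k/2}$, we have $I>\sqrt k$ from the $k$th infection until $\nu$.
- With probability $1-o(1)$, $S(\nu)\le\eta N$ implies $I(\nu)\ge2cN$, because it forces $J\ge N/3$.

Before $\nu$, infections occur at rate at least $\eta N\sqrt k$ whenever $I>\sqrt k$. There are at most $N$ infections, so the expected time spent in such states is at most $1/(\eta\sqrt k)$. Outside a further event of probability $1/(\eta^2\sqrt k)$, the time $\nu$ therefore comes at most $\eta$ after the $k$th infection.

It remains to consider $[\nu,\nu+\eta]$, starting from $S\le\eta N$ and $I\ge2cN$. A susceptible node cleans at most $\beta_a$ times as fast as it is infected, so it performs at most $\beta_a$ cleanings in expectation. The expected number of clique recoveries in this interval is thus at most $k+\Lambda\eta N$. Hence $I\ge cN$ throughout it, except with probability $\Lambda\eta/c+o(1)$. The probability that this holds and some clique node stays susceptible is at most $Ne^{-c\eta N}$.

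Choosing $\eta$ small, then $k$ large, and then $N$ large proves the lemma. ∎

We now prove part 2 of Theorem 3.1. Fix an integer $m\ge2$ and take $K=[1/m,m]^2\times[1/m,1]$. By uniform continuity, there are $\Delta>0$ and an integer $L$ such that, with $t_l=l\Delta$,

$$\zeta(p,t+\Delta)-\zeta(p,t)\le\frac1m,\qquad \zeta(p,\infty)-\zeta(p,t_L)\le\frac1m \tag{6}$$

for all $p\in K$ and $t\ge0$. The set $K'=\{p\in K:\zeta(p,\infty)\ge1/m\}$ is compact and lies in $\{\theta<1\}$. Take $k$ from Lemma 3.5 with $\varepsilon=\min\{\Delta,m^{-2}\}$.

For $1\le j\le m$ and $1\le l\le L$, apply Theorem 3.2 at time $t_l$ to a large multiple of $(m\zeta(p,t_l)-j+1)_+$. We obtain a gadget $H_{jl}$ that, with probability at least $1-1/(m^2kL)$:

- does not fire outside $[t_l-\Delta,t_l+\Delta]$;
- fires if $\zeta(p,t_l)\ge j/m$;
- does not fire if $\zeta(p,t_l)\le(j-1)/m$.

We may assume that each gadget contains a seed, since a long path ending in a seed fires with arbitrarily small probability.

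Take cliques $Q_1,\dots,Q_m$, each with $N$ non-seed nodes, of which $k$ are ports. Attach copies of $H_{j1},\dots,H_{jL}$ to every port of $Q_j$. Connect the components by edges between seeds. These edges have no effect, as seeds are never susceptible.

With probability at least $1-2/m$, all gadgets behave as listed and, if $p\in K'$, all cliques satisfy the conclusion of Lemma 3.5. We work on this event.

*Upper bound.* If a node of $Q_j$ is infected by time $t$, then a copy of some $H_{jl}$ has fired by time $t$. Hence $t_l\le t+\Delta$, and

$$(j-1)/m<\zeta(p,t_l)\le\zeta(p,t)+1/m.$$

At most $m\zeta(p,t)+2$ cliques have therefore been reached.

*Lower bound.* Let $l\le L$ be the largest index with $t_l+2\Delta\le t$, and let $l=0$ if there is none. By (6), $\zeta(p,t_l)\ge\zeta(p,t)-3/m$. Suppose $1\le j\le m\zeta(p,t_l)$. Then $l\ge1$, $p\in K'$, and all ports of $Q_j$ have been infected by time $t_l+\Delta$. So all of $Q_j$ has been infected by time $t$. This accounts for at least $m\zeta(p,t)-4$ cliques.

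The numbers of gadget nodes, seeds and communities are bounded independently of $N$. For all large $N$, we thus have $i_0\le1/m$, $q/n\le1/m$, and

$$\mathbb P\Big(\sup_t|z(t)-\zeta(p,t)|>\frac5m\Big)\le\frac2m\qquad\text{for all }p\in K. \tag{7}$$

Letting $m\to\infty$ gives the required sequence. Uniformity in (2) follows from (4) and (7). This proves part 2 of Theorem 3.1.

## IV. Peak levels and investments in active defense

We can now determine what replaces Theorem 2.1 when the community network is unknown.

**Theorem 4.1.** *Let $\phi,\psi:\mathcal P\to[0,1]$ be continuous. There is an admissible sequence with $z(\infty)\to\phi(p)$ and $i_{\rm pk}\to\psi(p)$ in probability for every $p$ if and only if*

$$\phi=0\ \text{ on }\{\theta\ge1\}\qquad\text{and}\qquad\psi\le(1-\theta)_+\,\phi .$$

*Proof.* The first condition is necessary by the argument of Section III-A. The second is necessary because (3) gives $i_{\rm pk}\le i_0+(1-\theta)_+z(\infty)+\sup|\xi|$.

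Conversely, put $u=\psi/(1-\theta)$ where $\theta<1$, and $u=0$ elsewhere. Since $0\le u\le\phi$ and $\phi$ vanishes at $\theta=1$, the function $u$ is continuous. Consider the profiles

$$\zeta_m(p,t)=u\min\{mt,1\}+(\phi-u)\min\{t/m,1\}.$$

Each has final value $\phi$. The corresponding infection curve in (2) has its peak between $\psi e^{-\alpha/m}$ and $\psi+1/(\alpha m)$. Apply part 2 of Theorem 3.1 to each $\zeta_m$. Uniformity on compact sets allows us to take a diagonal sequence. ∎

Paarporn and Xu suggest choosing parameters so that the peak stays below a tolerance $\bar\imath\in(0,1)$. By Theorem 4.1, this is guaranteed asymptotically on all admissible sequences exactly when

$$\beta_ax_a\ge(1-\bar\imath)\beta .$$

The worst-case peak $(1-\theta)_+$ is the limit of Theorem 2.1 as $\alpha,i_0\to0$. It is monotone in the defense, although the response of an individual network need not be.

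**Example 1.** Fix $\alpha$ and take $\beta_a=\beta$. There is a network on which each of the following holds with probability at least $0.99$. With $1\%$ defenders, fewer than $1\%$ of the nodes are ever infected. With $99\%$ defenders, more than $99\%$ are. Any finite number of such reversals can be prescribed within $0<\theta<1$, in any of the three parameters.

**Example 2.** The designs $(x_a,\beta_a)=(1/2,\beta)$ and $(1,\beta/2)$ give identical trajectories in (1). On a suitable network, either one can give a negligible outbreak while the other gives an almost total one.

Next, consider an operator who spends $a$ and $b$ to obtain $x_a=h(a)$ and $\beta_a=g(b)$, as in [1]. The uniqueness theorem there concerns the well-mixed A-SIS endemic level. It has no general counterpart for A-SIR on networks.

**Corollary 4.1.** *Fix $\alpha>0$ and a budget $B>0$. Let $h:[0,B]\to[0,1]$ and $g:[0,B]\to[0,\infty)$ be continuous, strictly increasing, and zero at $0$. Suppose $h(a)g(b)<\beta$ on $\mathcal Y=\{a,b>0,\ a+b\le B\}$. For every nonempty compact $\mathcal W\subset\mathcal Y$, there is an admissible sequence for which $\mathcal W$ is exactly the set of minimizers over $\mathcal Y$ of both the limiting final size and the limiting peak.*

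*Proof.* Let $\mathcal W'$ be the image of $\mathcal W$ under the injective map $(a,b)\mapsto(h(a),g(b))$. Apply Theorem 4.1 with

$$\phi=(1-\theta)_+\min\{1,\operatorname{dist}((x_a,\beta_a),\mathcal W')\},\qquad\psi=(1-\theta)_+\phi .$$

On $\mathcal Y$, both functions vanish exactly on $\mathcal W$. ∎

## V. A-SIR dynamics from a single infected node

The construction above uses many carefully placed seeds. One seed suffices if we allow for early extinction.

**Theorem 5.1.** *Let $\zeta$ be a profile that vanishes whenever $\theta\ge1$. There are an admissible sequence of networks with one seed each, and events $E_m$, such that for every $p\in\mathcal P$,*

$$\mathbb P(E_m)\to(1-\theta)_+,\qquad\sup_t|z(t)-\mathbf 1_{E_m}\zeta(p,t)|\to0\quad\text{in probability.}$$

*Proof.* Start with the $m$th network of Section III-D, which we call the old network. Make its $r$ seeds susceptible and call them *relays*. Their number and degrees do not depend on $N$. Add a clique $Q_0$ with $N_0$ nodes, one of which is the seed. Join each relay to its own $\ell$ non-seed nodes of $Q_0$, called its *contacts*.

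Let $t^*$ be the first time that all relays are infected simultaneously. Let $E_m$ be the event that $t^*\le\Delta$, that $Q_0$ has no susceptible node at $t^*$, and that no relay clock belonging to the old network has rung by $t^*$.

On $E_m$, the old network is in its original initial state at $t^*$, and $Q_0$ no longer affects it. The event does not involve the types of the old non-relay nodes. By the strong Markov property, (7) applies with a time shift of at most $\Delta$. By (6), this shift adds an error of at most $1/m$. We choose $N$ last, so that $Q_0$ is a vanishing fraction of the network.

**Successful starts.** Let $p\in K\cap\{\theta\le1-1/m\}$, and take $c$ from Lemma 3.5 for this set. Choose $w<\Delta/2$ so that all old relay clocks exceed $w$ with probability at least $1-1/m$. Given $\varepsilon<\Delta/4$, take $k$ from that lemma.

First run $Q_0$ alone. As $N_0\to\infty$, the time until extinction or the $k$th infection tends to zero. The jumps of its infected count up to that time converge in law, uniformly on $K$, to those of a random walk started at $1$ with upward probability $1/(1+\theta)$. This walk hits zero with probability $\min\{\theta,1\}$.

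So for large $N_0$, with probability at least $1-\theta-2\varepsilon$, the last susceptible node of $Q_0$ is infected by time $2\varepsilon$ and at least $cN_0$ nodes are then infected. By symmetry, the contacts are a uniform sample of the non-seed nodes. Chebyshev's inequality shows that every relay then has at least $c\ell/2$ infected contacts, except with probability $O(r/(c\ell))$.

Attaching the relays changes this evolution only if a transition crosses a contact–relay edge by time $2\varepsilon$. That has probability at most $2\varepsilon r\ell\Lambda$. Afterwards, all relays become infected within a further time $w$, except with probability at most $r(1-we^{-\Lambda w})^{c\ell/2}$. Choosing $\ell$ large, then $\varepsilon$ small, and then $N_0$ large gives

$$\mathbb P(E_m)\ge1-\theta-2/m .$$

**Early extinction.** We also require $r\ell/N_0\le1/m$. Fix any $p\in\mathcal P$. For each fixed $j$, the probability that a contact is among the first $j$ infected nodes tends to zero. The random walk limit then shows that the infection dies without reaching a contact with probability at least $\min\{\theta,1\}-o(1)$. On this event $z(\infty)\to0$, and $E_m$ does not occur.

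For every fixed $p$, these two disjoint events have total probability tending to one. The theorem follows. ∎

The probability $(1-\theta)_+$ cannot be improved when $x_a=1$. In that case, on any network, each jump of the infected count is downward with probability at least $\theta/(1+\theta)$, so the same random walk dominates it.

## VI. Conclusion

We have characterized the continuous limits of the stochastic A-SIR process on community networks with few initial infections. The condition $\beta_ax_a>\beta$ still prevents large outbreaks, and the balance law (3) still holds. For $0<\beta_ax_a<\beta$, the cumulative infection curve can depend on the parameters in any continuous way. Monotonicity, dependence on the product $\beta_ax_a$ alone, and uniqueness of optimal investments therefore all require further assumptions on the network.

We give no useful bound on the size of our examples, and we make no claim about deterministic multi-community equations. It would be valuable to identify natural classes of networks on which additional defenders always help.
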